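# A short proof of the strong convergence of the viscosity proximal algorithm for the lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Gong proved that the viscosity proximal-gradient algorithm converges strongly in a Hilbert space when the convex problem has a solution and its smooth part has an $L$-Lipschitz gradient. Their step sizes lie in $(0,2/L]$ and are bounded away from zero, their viscosity weights tend to zero and have a divergent sum, and both sequences have bounded variation. We give a short proof that compares the iterates with one fixed auxiliary point and sums by parts. It needs no asymptotic regularity, resolvent identity or demiclosedness principle. A few more lines remove the bounded variation assumption on the step sizes.

**Keywords:** lasso; $Q$-lasso; proximal method; viscosity approximation; summation by parts

## 1 Introduction

Given an $m\times d$ matrix $A$, a vector $b\in\mathbb R^m$ and $\gamma>0$, the lasso [1] in penalized form is the problem

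$$\min_{x\in\mathbb R^d}\ \tfrac12\|Ax-b\|_2^2+\gamma\|x\|_1. \tag{1.1}$$

Replacing $b$ by a nonempty closed convex set $Q\subset\mathbb R^m$, with projection $P_Q$, gives the $Q$-lasso [2]:

$$\min_{x\in\mathbb R^d}\ \tfrac12\|(I-P_Q)Ax\|_2^2+\gamma\|x\|_1. \tag{1.2}$$

Both problems ask for a minimizer of a sum $f+g$ of convex functions in which $\nabla f$ is $L$-Lipschitz. They were treated in [2, 3] by iterating the mappings

$$V_\lambda=\operatorname{prox}_{\lambda g}\circ(I-\lambda\nabla f).$$

In a general Hilbert space this method is only guaranteed to converge weakly. Tian and Gong [4] combined it with the viscosity method of Moudafi [5] and Xu [6], and studied

$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)V_{\lambda_n}x_n, \tag{1.3}$$

where $h$ is a contraction. Their main result [4, Theorem 3.5], restated as Theorem 3.3 below, gives strong convergence under the assumptions listed in the abstract. It includes the critical step size $2/L$.

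The proofs we know that reach this step size follow the pattern of Wittmann's theorem [7]; see [4] and, for a single mapping, [8, Theorem 30.1]. A first recurrence gives $\|x_{n+1}-x_n\|\to0$. With variable steps, this uses the resolvent identity and the bounded variation of $\{\lambda_n\}$. Demiclosedness then locates the weak cluster points of the iterates, and a second recurrence gives strong convergence. Boţ and Meier [9] treat a related forward-backward scheme in the same way. The subsequence technique of Maingé [10] is an alternative when $\limsup\lambda_n<2/L$, but the descent on which it relies disappears at $\lambda=2/L$.

In this paper the first recurrence and the analysis of cluster points of the iterates are both omitted. We bound the only troublesome inner product by $\varepsilon$ plus a telescoping difference, and one recurrence finishes the proof. The same bound yields the implicit version of the theorem and lets us drop the bounded variation of $\{\lambda_n\}$.

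The ingredients have earlier sources.

- The auxiliary point lies on the Tikhonov path, whose convergence goes back to Browder [11] and Halpern [12].
- The closest earlier argument is that of Shioji and Takahashi [13]. They also test the iterates against a point of a regularization path, but combine this with Banach limits and $\|x_{n+1}-x_n\|\to0$.
- Lemma 2.3 is a standard forward-backward computation, based on the three-point inequality recorded in [14, Appendix B].
- Inequality (3.4) and the final scalar estimate are standard in the viscosity method [6]. Potential functions have been used for Halpern's iteration to obtain residual rates [15].

We prove what we need of these below. What we believe to be new is the summation by parts that replaces asymptotic regularity, together with Theorem 3.4 when $\limsup\lambda_n=2/L$.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $\Gamma_0(H)$ is the class of proper, lower semicontinuous, convex functions on $H$.

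**Definition 2.1** For $\varphi\in\Gamma_0(H)$ and $\lambda>0$, put

$$\operatorname{prox}_{\lambda\varphi}x=\arg\min_{y\in H}\Big\{\varphi(y)+\frac1{2\lambda}\|y-x\|^2\Big\},$$

$$\partial\varphi(x)=\{v\in H:\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle\text{ for all }y\in H\}.$$

Besides Banach's contraction principle and the weak compactness of balls, we use only the following textbook facts [8].

**Proposition 2.2** *Let $\varphi,f,g\in\Gamma_0(H)$, where $f$ is differentiable on $H$ and $\nabla f$ is $L$-Lipschitz with $L>0$.*

(i) *$\varphi$ is weakly lower semicontinuous and $\partial\varphi$ is monotone.*

(ii) *$\operatorname{prox}_{\lambda\varphi}$ is well defined and nonexpansive, and $y=\operatorname{prox}_{\lambda\varphi}x$ if and only if $(x-y)/\lambda\in\partial\varphi(y)$.*

(iii) *$\partial(f+g)=\nabla f+\partial g$.*

(iv) (Baillon and Haddad [16]) *$\langle\nabla f(x)-\nabla f(z),x-z\rangle\ge\frac1L\|\nabla f(x)-\nabla f(z)\|^2$ for all $x,z\in H$.*

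(v) *The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. A point $p\in C$ equals $P_Cw$ if and only if $\langle w-p,s-p\rangle\le0$ for all $s\in C$.*

**Lemma 2.3** *Let $f,g$ be as in Proposition 2.2. If $\lambda>0$, $y=V_\lambda x$ and $v\in\partial(f+g)(z)$, then*

$$2\lambda\langle v,y-z\rangle+\Big(1-\frac{\lambda L}2\Big)\|x-y\|^2\le\|x-z\|^2-\|y-z\|^2. \tag{2.1}$$

*Proof* By (ii) and (iii), $(x-y)/\lambda-\nabla f(x)\in\partial g(y)$ and $v-\nabla f(z)\in\partial g(z)$. Put $w=\nabla f(x)-\nabla f(z)$. The monotonicity of $\partial g$ and (iv) give

$$\Big\langle\frac{x-y}\lambda-v,\,y-z\Big\rangle\ge\langle w,y-z\rangle\ge\frac1L\|w\|^2-\|w\|\,\|x-y\|\ge-\frac L4\|x-y\|^2.$$

Multiply by $2\lambda$ and use $2\langle x-y,y-z\rangle=\|x-z\|^2-\|y-z\|^2-\|x-y\|^2$. □

## 3 Strong convergence of proximal algorithms

The following assumptions hold throughout this section.

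(C1) $f,g\in\Gamma_0(H)$, the function $f$ is differentiable on $H$ with an $L$-Lipschitz gradient ($L>0$), and $F=f+g$ has a nonempty set $S$ of minimizers. The mapping $h:H\to H$ is a contraction with coefficient $\rho\in[0,1)$.

The set $S$ is closed and convex, so the contraction $P_S\circ h$ has a unique fixed point $x^*$. By Proposition 2.2(v), $x^*$ is the unique point of $S$ satisfying

$$\langle(I-h)x^*,s-x^*\rangle\ge0,\qquad s\in S. \tag{3.1}$$

In the proofs, and in Proposition 3.1, we move the origin to $x^*$. That is, we replace $f$, $g$, $h$ by $f(\cdot+x^*)$, $g(\cdot+x^*)$, $h(\cdot+x^*)-x^*$, which simply translates the iterates. Put $u=h(0)$ and $c=1-\rho$. Then

$$0\in S,\qquad\langle u,s\rangle\le0\quad\text{for all }s\in S. \tag{3.2}$$

Let $0<\lambda\le2/L$. Lemma 2.3 with $z=v=0$ shows that $\|V_\lambda x\|\le\|x\|$. Hence, for $\alpha\in(0,1)$, the point $x^+=\alpha h(x)+(1-\alpha)V_\lambda x$ satisfies

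$$\|x^+-\alpha u\|\le\alpha\|h(x)-h(0)\|+(1-\alpha)\|V_\lambda x\|\le(1-c\alpha)\|x\|.$$

Using the triangle inequality, or squaring, we obtain respectively

$$\|x^+\|\le(1-c\alpha)\|x\|+\alpha\|u\|, \tag{3.3}$$

$$\|x^+\|^2\le(1-c\alpha)\|x\|^2+2\alpha\langle u,x^+\rangle. \tag{3.4}$$

The next proposition controls the last term of (3.4).

**Proposition 3.1** *For all $R\ge0$ and $\varepsilon>0$ there exist $r>0$ and $z\in H$ such that*

$$2\langle u,V_\lambda x\rangle\le\varepsilon+\frac r\lambda\big(\|x-z\|^2-\|V_\lambda x-z\|^2\big) \tag{3.5}$$

*whenever $\|x\|\le R$ and $0<\lambda\le2/L$.*

*Proof* For $r=1,2,\dots$ let $z_r=\operatorname{prox}_{rF}u$, so that $(u-z_r)/r\in\partial F(z_r)$. The subgradient inequality, tested at $0$, reads

$$r\big(F(z_r)-F(0)\big)+\|z_r\|^2\le\langle u,z_r\rangle.$$

Both terms on the left are nonnegative. Hence $\|z_r\|\le\|u\|$ and $F(z_r)\to F(0)=\min F$. A subsequence of $\{z_r\}$ therefore converges weakly to some $s\in S$, and along it $\limsup\|z_r\|^2\le\langle u,s\rangle\le0$ by (3.2). So we can fix $r$ such that $z=z_r$ satisfies $2\|z\|(\|u\|+R)\le\varepsilon$.

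For $y=V_\lambda x$ we have $\|y\|\le R$, and thus

$$2\langle u,y\rangle=2\langle u-z,y-z\rangle+2\langle z,u+y\rangle-2\|z\|^2\le2\langle u-z,y-z\rangle+\varepsilon.$$

Lemma 2.3 with $v=(u-z)/r$ now gives (3.5). □

We first obtain the implicit result [4, Theorem 3.4], without assuming that $\lambda_t$ is continuous or convergent. It is not used afterwards.

**Theorem 3.2** *Assume (C1). Let $0<\lambda_t\le2/L$ for $t\in(0,1)$, with $\liminf_{t\to0}\lambda_t>0$. Then the equation*

$$x_t=th(x_t)+(1-t)V_{\lambda_t}x_t$$

*has a unique solution for each $t$, and $x_t\to x^*$ strongly as $t\to0$.*

*Proof* Expanding the square and using Proposition 2.2(iv) shows that $I-\lambda_t\nabla f$ is nonexpansive. Hence $th+(1-t)V_{\lambda_t}$ is a contraction, and $x_t$ exists and is unique.

Taking $x^+=x=x_t$ in (3.3) and (3.4) gives $\|x_t\|\le\|u\|/c$ and $c\|x_t\|^2\le2\langle u,x_t\rangle$. In particular, $x_t-V_{\lambda_t}x_t=t(h(x_t)-V_{\lambda_t}x_t)\to0$. So (3.5) yields $\limsup_{t\to0}2\langle u,x_t\rangle\le\varepsilon$ for every $\varepsilon>0$, and $x_t\to0$. □

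We come to the main theorem of Tian and Gong.

**Theorem 3.3** *Assume (C1). Let $\alpha_n\in(0,1)$, $0<\lambda_n\le2/L$ and $\liminf_{n\to\infty}\lambda_n>0$, and suppose that*

(C2) $\alpha_n\to0$;

(C3) $\sum_n\alpha_n=\infty$;

(C4) $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;

(C5) $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$.

*Then, for every $x_0\in H$, the sequence (1.3) converges strongly to the minimizer $x^*$ of $f+g$ determined by (3.1).*

*Proof* Write $y_n=V_{\lambda_n}x_n$. By (3.3) and induction, $\|y_n\|\le\|x_n\|\le R:=\max\{\|x_0\|,\|u\|/c\}$. Hence $x_{n+1}-y_n=\alpha_n(h(x_n)-y_n)\to0$.

Fix $\varepsilon>0$ and take $r,z$ from Proposition 3.1. By (C5), $\lambda_n$ tends to some $\lambda>0$. In (3.5) for $x_n$ and $\lambda_n$, replacing $y_n$ by $x_{n+1}$ and $r/\lambda_n$ by $r/\lambda$ changes each side by $o(1)$. So the bounded nonnegative sequence $b_n=(r/\lambda)\|x_n-z\|^2$ satisfies

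$$2\langle u,x_{n+1}\rangle\le\varepsilon+b_n-b_{n+1}+o(1). \tag{3.6}$$

Put $B=\sup_nb_n$ and

$$E_n=\|x_n\|^2+\alpha_nb_n+B\sum_{k\ge n}|\alpha_{k+1}-\alpha_k|.$$

Since $(\alpha_{n+1}-\alpha_n)b_{n+1}\le B|\alpha_{n+1}-\alpha_n|$, inequalities (3.4) and (3.6) give

$$E_{n+1}-E_n\le\|x_{n+1}\|^2-\|x_n\|^2+\alpha_n(b_{n+1}-b_n)\le\alpha_n\big(\varepsilon-c\|x_n\|^2+o(1)\big).$$

By (C2) and (C4), $E_n-\|x_n\|^2\to0$. For all large $n$ we therefore have $E_{n+1}-E_n\le\alpha_n(2\varepsilon-cE_n)$, that is,

$$cE_{n+1}-2\varepsilon\le(1-c\alpha_n)(cE_n-2\varepsilon).$$

By (C3), $\prod_{n\ge N}(1-c\alpha_n)=0$ for every $N$. Hence $\limsup c\|x_n\|^2\le\limsup cE_n\le2\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to0$. □

This completes the proof of the main theorem. Condition (C5) served only to produce (3.6), and a different choice of $b_n$ makes it unnecessary.

**Theorem 3.4** *Theorem 3.3 remains true if (C5) is deleted and all its other assumptions are kept.*

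*Proof* Keep $y_n,R,\varepsilon,r,z$ as above, and put

$$\kappa_n=1-\frac{\lambda_nL}2\in[0,1),\qquad\Delta_n=\|x_n-z\|^2-\|y_n-z\|^2,\qquad M=\frac{r(R+\|z\|)}{\inf_k\lambda_k}.$$

We have $\Delta_n\le2(R+\|z\|)\|x_n-y_n\|$. Lemma 2.3, applied at the minimizer $0$ with $v=0$, gives $\kappa_n\|x_n-y_n\|^2\le\|x_n\|^2-\|y_n\|^2$. Using $2M\tau\le\varepsilon+M^2\tau^2/\varepsilon$ with $\tau=\|x_n-y_n\|$, we get

$$\frac{r\kappa_n}{\lambda_n}\Delta_n\le2M\kappa_n\|x_n-y_n\|\le\varepsilon+\frac{M^2}\varepsilon\big(\|x_n\|^2-\|y_n\|^2\big).$$

Since $1/\lambda_n=L/2+\kappa_n/\lambda_n$, inequality (3.5) implies

$$2\langle u,y_n\rangle\le2\varepsilon+\Phi(x_n)-\Phi(y_n),\qquad\text{where }\Phi(x)=\frac{rL}2\|x-z\|^2+\frac{M^2}\varepsilon\|x\|^2.$$

As $x_{n+1}-y_n\to0$, we obtain (3.6) with $b_n=\Phi(x_n)$ and $2\varepsilon$ in place of $\varepsilon$. The rest of the proof is unchanged. □

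**Remark 3.5** Condition (C4) cannot be deleted in the same way; compare [17] for Halpern's iteration. Take $H=\mathbb R$, $f(x)=x^2/2$, $g=0$, $h\equiv1$ and $\lambda_n=2$. Then $S=\{0\}$ and $V_{\lambda_n}=-I$. With $\sigma_k=1/(k+3)$, $\alpha_{2k}=\sigma_k$ and $\alpha_{2k+1}=2\sigma_k$, all assumptions except (C4) hold, and

$$x_{2k+2}-x_{2k}=\sigma_k\big(1+2\sigma_k-(3-2\sigma_k)x_{2k}\big).$$

If $x_{2k}\to0$, these increments are asymptotic to $\sigma_k$ and their sum diverges, a contradiction.

## 4 An application to the lasso and $Q$-lasso

Let $A\ne0$, $f(x)=\frac12\|(I-P_Q)Ax\|_2^2$ and $g(x)=\gamma\|x\|_1$. The choice $Q=\{b\}$ gives the lasso. The function $f$ is convex with gradient $A^t(I-P_Q)Ax$, which is $\|A\|_2^2$-Lipschitz because $I-P_Q$ is nonexpansive. The sum $f+g$ is continuous and coercive, so it has a minimizer. Algorithm (1.3) becomes

$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)\operatorname{prox}_{\lambda_n\gamma\|\cdot\|_1}\big(x_n-\lambda_nA^t(I-P_Q)Ax_n\big), \tag{4.1}$$

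where the proximal operator sends each coordinate $\xi$ to $\operatorname{sgn}(\xi)\max\{|\xi|-\lambda_n\gamma,0\}$. Theorem 3.4 gives the following result.

**Theorem 4.1** *Let $A\neq0$ and let $h$ be a contraction on $\mathbb R^d$. Suppose that $0<\lambda_n\le2/\|A\|_2^2$, that $\liminf_{n\to\infty}\lambda_n>0$, and that $\alpha_n\in(0,1)$ satisfies (C2)–(C4). Then the sequence (4.1) converges to the solution of the $Q$-lasso (1.2) determined by (3.1). For $Q=\{b\}$, it converges to the corresponding solution of the lasso (1.1).*

The condition $\liminf\lambda_n>0$ is also present in [4], where it is imposed when the algorithm is defined.

## 5 Conclusion

1. The main theorem of [4], including the step size $2/L$, follows from the one-step inequality (2.1), the bound (3.5) and a single recurrence. Weak compactness is used once, to choose the auxiliary point, and is never applied to the iterates.

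2. The same bound proves the implicit theorem for all step sizes in $(0,2/L]$ with $\liminf_{t\to0}\lambda_t>0$.

3. Under the remaining assumptions of Theorem 3.3, the bounded variation of the step sizes can be deleted. That of the viscosity weights cannot.

## References

1. Tibshirani, R: Regression shrinkage and selection via the lasso. J. R. Stat. Soc., Ser. B **58**, 267-288 (1996)
2. Alghamdi, MA, Alghamdi, MA, Shahzad, N, Xu, HK: Properties and iterative methods for the $Q$-lasso. Abstr. Appl. Anal. **2013**, Article ID 250943 (2013)
3. Xu, HK: Properties and iterative methods for the lasso and its variants. Chin. Ann. Math., Ser. B **35**(3) (2014)
4. Tian, M, Gong, J-Y: Strong convergence of a modified proximal algorithm for solving the lasso. J. Inequal. Appl. (2015)
5. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
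6. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
7. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
8. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
9. Boţ, RI, Meier, D: A strongly convergent Krasnosel'skiĭ-Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces. arXiv:1911.11656 (2019)
10. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
11. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82-90 (1967)
12. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
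13. Shioji, N, Takahashi, W: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Am. Math. Soc. **125**, 3641-3645 (1997)
14. Valkonen, T: Testing and non-linear preconditioning of the proximal point method. arXiv:1703.05705 (2017)
15. Diakonikolas, J: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. arXiv:2002.08872 (2020)
16. Baillon, JB, Haddad, G: Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. Isr. J. Math. **26**, 137-150 (1977)
17. Suzuki, T: Reich's problem concerning Halpern's convergence. Arch. Math. **92**, 602-613 (2009)
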